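# On the choice of the index set in Chubanov's method for solving a homogeneous feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Roos's version of Chubanov's method for the system $Ax=0$, $x>0$, each iteration uses an index set $K$ on which the current projection $z$ has a non-positive average. We ask how much can be gained by choosing $K$ well. Let $n$ be the number of variables and $L$ the bit size of $A$. We show that with singletons the known bound of $O(n^3L)$ iterations is attained. Moreover, from a suitable starting vector the Basic Procedure has no choice but singletons during $\Omega(n^3)$ iterations. Yet the total number of iterations can be reduced if the average may be as large as $\eta\|z\|^2$. For $2^{-\sqrt n}\le\eta\le\frac12$ the largest such set needs $O(n^{5/2}L)$ iterations, and a random level set of $z$ needs $O(\eta^{-1}n^2L\log n)$ iterations in expectation. For $\eta=1/\ln n$ the last bound is optimal, up to a factor $O(\log^2n)$, among all rules that use only indices with $z_k\le\eta\|z\|^2$.

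**Keywords:** linear homogeneous systems; projection and rescaling; iteration bound; lower bound

## 1. Introduction

This paper concerns the problem

$$\text{find } x\in\mathbf R^n\quad\text{such that}\quad Ax=0,\ x>0. \tag{1}$$

Here $A$ is a rational $m\times n$ matrix of rank $m$ and bit size $L$, with $L\ge n\ge2$.

Chubanov's method [2] maintains a vector $y$ in the unit simplex and its projection $z$ onto the null space of $A$. Its Basic Procedure shortens $z$ by moving $y$ towards a unit vector $e_k$ with $z_k\le0$, until (1) is settled or a cut $x_j\le\frac12$ is found. The Main Algorithm then rescales $A$. In total this takes $O(n^3L)$ iterations and $O(n^4L)$ time.

Roos [10, 11] sharpened the cuts and replaced $e_k$ by the barycentre of several unit vectors. Their index set $K$ only has to satisfy $\sum_{k\in K}z_k\le0$. Large sets helped much in his experiments, but did not change the iteration bound. In [11, Section 8] he suggested that a better bound might follow if $|K|$ could be shown to be a fixed fraction of $n$ on average.

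We regard $K$ as a matter of design and ask: *how many iterations can the best choice of $K$ save?* We allow a tolerance $\eta\in[0,\frac12]$ and call a non-empty set $K$ *admissible* if

$$\frac1{|K|}\sum_{k\in K}z_k\le\eta\|z\|^2. \tag{2}$$

We call it *plain* if $z_k\le\eta\|z\|^2$ for each $k\in K$. For $\eta=0$ the method is exactly that of [11]. Our results are as follows.

(i) If $\eta\le\frac1{20}$, then for a suitable matrix and starting vector the only admissible set is a singleton during $\Omega(n^3)$ consecutive iterations (Section 4).

(ii) With the largest admissible set the whole method needs $O(n^{5/2}L)$ iterations if $\eta\ge2^{-\sqrt n}$. For infeasible systems this also holds if $\eta=0$ (Section 5).

(iii) If $\eta>0$, a random plain set yields $O(\eta^{-1}n^2L\log n)$ iterations in expectation. For $\eta=\frac12$ this is $O(n^2L\log n)$ (Section 5).

(iv) If $\eta\le1/\ln n$, there are feasible systems on which every run with plain sets has $\sum|K|=\Omega(n^3L)$ (Section 6).

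By (iv), singletons need $\Theta(n^3L)$ iterations in the worst case, so the time bound $O(n^4L)$ in [11] is exact. By (iii) and (iv), for $\eta=1/\ln n$ the best rule with plain sets saves a factor $n$, up to $O(\log^2n)$. The proofs of (ii) and (iii) do not show that $K$ is large. They use the share of $K$ in a fixed dual vector, which the algorithm does not know.

We know of no earlier lower bound of this kind for Chubanov's method. The smallest iteration bound that we know for other Basic Procedures is $O(n^{5/2}L)$ in total. It is due to Peña and Soheili [8, 9], who use the smooth perceptron. Zhang and Roos [13] use Mirror-Prox. Both variants have the time bound $O(n^{4.5}L)$. Other types of rescaling are studied in [3, 4]. Our upper bounds concern iterations and leave the time bound at $O(n^4L)$. Interior-point methods have much better time bounds; see [5].

Section 2 describes the method, and Section 3 contains estimates that hold for every choice of $K$. Section 7 lists what remains open.

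## 2. Preliminaries

We write $\mathbf 1$ for the all-one vector, $\mathbf 1_K$ for the indicator vector of $K$, and $e_K=\mathbf 1_K/|K|$. The positive and negative parts of a vector $v$ are $v^+$ and $v^-$. Define

$$\sigma_k=\max\{x_k: Ax=0,\ 0\le x\le\mathbf 1\}.$$

There is a number $\tau\in(0,1)$, with $\Lambda:=1+\log_2(1/\tau)=O(L)$, such that each $\sigma_k$ is zero or at least $\tau$ [6, 12].

The method maintains a vector $d$ with $0<d\le\mathbf 1$. Let $D=\operatorname{diag}(d)$, and let $P=P_{AD}$ be the orthogonal projection onto the null space of $AD$. For $y\ge0$ with $\mathbf 1^Ty=1$ we put $z=Py$, $v=y-z$ and

$$J(y)=\Big\{k: v_k\ne0,\ \ \mathbf 1^T\big[v/(-v_k)\big]^+\le\tfrac12\Big\}.$$

The vector $y$ is *cutting* if $J(y)\neq\emptyset$. If $ADx=0$ and $0\le x\le\mathbf 1$, then $v^Tx=0$ implies $x_k\le\frac12$ for $k\in J(y)$ [11, Lemma 2.2].

Algorithm 1 merges the Modified Basic Procedure (lines 2–4) and the Modified Main Algorithm of [11].

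> **Algorithm 1**
>
> 1. Set $d=\mathbf 1$ and $y=\mathbf 1/n$.
> 2. If $y$ is cutting, choose a non-empty $J\subseteq J(y)$ and go to 5. If $z>0$, stop.
> 3. Choose an admissible $K$. If $Pe_K>0$ or $Pe_K=0$, stop. Let $\tilde y$ minimize $\|P\tilde y\|$ on the segment $[y,e_K]$.
> 4. If $\tilde y$ is non-cutting, set $y=\tilde y$ and go to 2. Otherwise keep $y$ and choose a non-empty $J\subseteq J(\tilde y)$.
> 5. Halve $d_j$ and $y_j$ for $j\in J$, normalize $y$ and update $P$. If $\min(d)<\tau$, stop. Otherwise go to 2.

By induction $d\ge\sigma$ throughout. A positive projection, multiplied by $D$, solves (1). The other stops prove that (1) is infeasible.

An *iterate* is a value of $y$ in line 2, and a *step* is an execution of line 3. A step is *regular* if it yields a non-cutting $\tilde y$. The entries of $d$ are halved at most $n\Lambda$ times in total. So at most $n\Lambda+1$ steps are not regular, and the number of iterations in the sense of [11] differs from the number of steps by $O(nL)$.

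If $z\ne0$ we use the scaled quantities

$$t=1/\|z\|^2,\qquad Y=ty,\qquad Z=tz.$$

Then $Z=PY$ and $\mathbf 1^TY=\|Z\|^2=t$. Condition (2) reads $e_K^TZ\le\eta$. With each step we associate the number

$$\mu=1-e_K^TZ\ge\tfrac12 .$$

The next lemma restates [11, (11)].

**LEMMA 2.1** *If $y$ is non-cutting, then $z\neq0$, $t\le4n^3$ and $Y_k\le2\sqrt{nt}\le4n^2$ for each $k$.*

*Proof* If $v_k\le0$, then $y_k\le z_k$. If $v_k>0$, then $v_k<2\|v^-\|_1\le2\sum_{j\ne k}|z_j|$, because $v\ge-z$. In both cases $y_k\le2\|z\|_1\le2\sqrt n\|z\|$. Hence $z\ne0$ and $Y_k\le2\sqrt{nt}$. Summing over $k$ gives $t\le4n^3$. ■

## 3. More on steps and cuts

The analyses in [2, 11] follow only the number $t$. We also need the individual entries of $Y$. The first inequality below extends [11, Lemma 4.1].

**LEMMA 3.1** *For a step with $\tilde z=P\tilde y\neq0$ one has*

$$\tilde t\ge t+\mu^2|K|,\qquad \tilde Y\ge Y+\mu\mathbf 1_K-6\sqrt n\,\big(\sqrt{\tilde t}-\sqrt t\big)\mathbf 1 .$$

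*Proof* Put $\phi(W)=2\,\mathbf 1^TW-\|PW\|^2$. On the ray through a point $y'\in[y,e_K]$ the maximum of $\phi$ is $1/\|Py'\|^2$, attained at $y'/\|Py'\|^2$. Hence $\tilde Y=\gamma Y+\chi\mathbf 1_K$ maximizes $\phi$ over $\gamma,\chi\ge0$, with value $\tilde t$. Since $\|P\mathbf 1_K\|^2\le|K|$, we get

$$\tilde t\ge\phi(Y+\mu\mathbf 1_K)\ge t+\mu^2|K|.$$

The optimality conditions are

$$\begin{aligned}t&\le Y^T\tilde Z=\gamma t+\chi(1-\mu)|K|,\\ |K|&\le\mathbf 1_K^T\tilde Z=\gamma(1-\mu)|K|+\chi\|P\mathbf 1_K\|^2,\end{aligned} \tag{3}$$

with equality in the first if $\gamma>0$ and in the second if $\chi>0$. The first shows that $\gamma\ge1$ if $\mu\ge1$, and $\gamma\le1$ if $\mu<1$. In both cases the second gives $\chi\ge1-\gamma(1-\mu)\ge\mu$. This settles the case $\mu\ge1$.

If $\frac12\le\mu<1$, the first condition gives $\chi|K|\ge2(1-\gamma)t$. Hence $\tilde t=\gamma t+\chi|K|\ge(2-\gamma)t$. As $\sqrt{1+x}\ge1+x/3$ on $[0,1]$, it follows that $1-\gamma\le3(\sqrt{\tilde t/t}-1)$. Multiplying by $Y_k\le2\sqrt{nt}$ completes the proof. ■

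The next proof starts with the argument of [2, Lemma 2.3] and [11, Lemma 6.1].

**LEMMA 3.2** *Let the non-cutting iterate $y'$ arise from the non-cutting iterate $y$ by executions of line 5 only, with $c$ halvings in total. Let $D'=DH$. Then*

$$\sqrt{t'}\ge\sqrt t-2c\sqrt n,\qquad t'\ge t-8cn^2,\qquad Y'\ge HY-4cn\mathbf 1 .$$

*Proof* The vector $Hv$ lies in the row space of $ADH$. Therefore

$$\|P_{ADH}Hy\|=\|P_{ADH}Hz\|\le\|z\|. \tag{4}$$

With $h=\mathbf 1^THy$ we have $y'=Hy/h$. So $t'\ge h^2t$ and $Y'\ge hHY$. Lemma 2.1 gives $1-h\le2c\sqrt{n/t}$. The three inequalities now follow from $h^2\ge1-2(1-h)$ and $Y_k\le2\sqrt{nt}\le4n^2$. ■

Two consecutive non-cutting iterates are related either by a regular step or as in Lemma 3.2. Summing the changes of $t$ and $\sqrt t$, and using $t\le4n^3$, we obtain the following.

**COROLLARY 3.3** *The regular steps in a contiguous part of the run with $c$ halvings satisfy*

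$$\sum\mu^2|K|\le4n^3+8cn^2,\qquad\sum\big(\sqrt{\tilde t}-\sqrt t\big)\le2n^{3/2}+2c\sqrt n .$$

*Hence this part has $O(n^3+cn^2)$ steps, and the whole run has $\sum|K|=O(n^3L)$.*

Once $K$ is chosen, a step takes $O(n|K|)$ time. The matrix $P$ can be updated in $O(n^2)$ time per halving [11, Section 6]. So, apart from the selection of $K$, the time is $O(n^4L)$ for sets of any size.

For the lower bounds it is convenient to drop the normalization of $y$. We then write

$$M=\mathbf 1^Ty,\qquad z=Py,\qquad\theta=\|z\|^2/M,$$

so that $Y=y/\theta$, $Z=z/\theta$ and $t=M/\theta$. If $\gamma>0$ in the proof of Lemma 3.1, the step may be written as $\tilde y=y+\delta\mathbf 1_K$ with $\delta>0$. Both conditions in (3) are then equalities, and they become

$$\tilde\theta=\theta+\frac{\delta\,\mathbf 1_K^Tz}{M},\qquad\mathbf 1_K^T\tilde z=|K|\,\tilde\theta. \tag{5}$$

If (1) is feasible, then $\tilde z\neq0$ and $Pe_K\neq0$ hold automatically.

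## 4. Forced singletons in the Basic Procedure

We construct an example in which one negative entry of $z$ travels around a cycle. Let $n=5s$, with $s$ large, and let $r=1-1/s$. Indices of coordinates are taken modulo $s$. For $u\in\mathbf R^s$ let $Cu$ be the vector that consists of the *main* coordinates $x_k$ and four copies of each $x'_k$, where

$$x_k=u_k-ru_{k-1},\qquad x_k'=\tfrac12(ru_k+u_{k-1}).$$

Let $A$ be a rational matrix whose null space is the range of $C$. The cross terms in $\|Cu\|^2$ cancel, so $C^TC=2(1+r^2)I$ and $P=CC^T/(2+2r^2)$. On the main coordinates the only non-zero entries of $P$ are therefore

$$P_{kk}=\tfrac12,\qquad P_{k,k\pm1}=-\tfrac12\beta,\qquad\text{where }\beta=\frac r{1+r^2},\quad0\le1-2\beta\le s^{-2}.$$

We also have

$$u_k=\frac1{1-r^s}\sum_{j=0}^{s-1}r^jx_{k-j}. \tag{6}$$

The coefficients in (6) lie in $(0,2)$ and add up to $s$.

Taking $u_{k+j}=r^j$ for $0\le j<s$ gives a vector $Cu\in[0,1]^n$ with $x_k=1-r^s>\frac12$ and $x'_{k+1}>\frac12$. Hence $\sigma>\frac12\mathbf 1$. So (1) is feasible, and no cut $x_j\le\frac12$ is valid, whatever criterion is used to find it.

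**THEOREM 4.1** *Let $\eta\le\frac1{20}$. For this matrix there is a starting vector $y>0$ from which the Basic Procedure makes $\Omega(n^3)$ consecutive steps in which the only admissible set is a singleton.*

*Proof* Let $z$ be the vector in the range of $C$ with main coordinates

$$z_0=1,\qquad z_1=1-\tfrac{12}5\beta,\qquad z_k=1-\tfrac65\beta\quad(2\le k<s).$$

By (6) its other coordinates are $\frac25s+O(1)$, so $\|z\|^2=\frac{16}{25}s^3+O(s^2)$. Let $g$ have main coordinates $1$ and other coordinates $-1/(4s-2)$. Then $C^Tg=0$. Take $y=z+\lambda g$, with $\lambda$ such that $\mathbf 1^Ty=\|z\|^2$. This gives $\lambda=\frac{16}{25}s^2+O(s)$. The main coordinates of $y$ are positive, and the others equal $\frac6{25}s+O(1)$. Thus $y>0$, $Py=z$, $\theta=1$ and $M\ge s^3/2$.

We show by induction that step $i$ must use $K=\{i\}$. Such a step adds some amount $2f_i$ to $y_i$. It raises $z_i$ by $f_i$ and lowers $z_{i\pm1}$ by $\beta f_i$. Let $\theta_i$ be the resulting value of $\theta$, and put $f_j=\frac65$ and $\theta_j=1$ for $j\le0$. By (5), after $i\ge0$ such steps the main coordinates are

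$$\begin{aligned}z_i&=\theta_i,\\ z_j&=\theta_j-\beta f_{j+1}\qquad(i+2-s\le j<i),\\ z_{i+1}&=\theta_{i+1-s}-\beta(f_{i+2-s}+f_i).\end{aligned}$$

Let $i\le s^3/1000$, and assume for $-s\le j\le i$ that

$$0\le\theta_{j-1}-\theta_j\le2s^{-3},\qquad|f_j-\tfrac65|\le8(j+s)s^{-3}. \tag{7}$$

Then $0.99\le\theta_j\le1$ and $|f_j-\frac65|\le0.01$. Hence $-0.22\le z_{i+1}<0$, and the other main coordinates are at least $0.38$. By (6) so are all remaining coordinates. Every non-empty set other than $\{i+1\}$ therefore has average at least $0.08>\eta\theta_i$, and is not admissible. The vector $Pe_{i+1}$ has entries of both signs, so the procedure does not stop.

This step has $\mu>1$. Hence $\gamma\ge1$ and (5) applies. It gives $\theta_{i+1}\le\theta_i$ and $f_{i+1}=\theta_{i+1}-z_{i+1}\le1.22$, and then

$$\theta_i-\theta_{i+1}=2f_{i+1}|z_{i+1}|/M\le2s^{-3}.$$

Furthermore $f_{i+1}=\theta_{i+1}-\theta_{i+1-s}+\beta(f_{i+2-s}+f_i)$, whence

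$$|f_{i+1}-\tfrac65|\le\frac{4(i+2)+4(i+s)}{s^3}+\frac4{s^2}=\frac{8(i+1+s)}{s^3}.$$

So (7) holds for $j=i+1$. ■

Thus the order of the bound in [11, Theorem 4.3] cannot be improved by any rule for $K$ or by any sharper cut criterion. A gain must come from considering many calls together.

## 5. Two rules for the index set

Fix a non-zero vector $w\ge0$. We define the *share* of a step as

$$\pi=\frac{\sum_{k\in K}w_kd_k}{w^Td}.$$

An index that is often in $K$ must often be cut. So steps with a large share reduce $w^Td$, and this number cannot fall below $\tau\mathbf 1^Tw$ while the algorithm runs. The next lemma makes this precise.

**LEMMA 5.1** *For each fixed $w$ and each run, the sum of $\min(\mu,n)\,\pi$ over all steps is $O(n^2\Lambda)$.*

*Proof* Put $N=4n^2$ and $\hat\mu=\min(\mu,n)$. For a non-cutting iterate define

$$\Psi=\ln\sum_kw_kd_k\exp(-Y_k/N).$$

Since $0\le Y_k\le N$ and $\tau\le d_k\le1$, the values of $\Psi$ lie in an interval of length $\Lambda$.

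Consider a regular step. The terms with $k\in K$ make up at least the fraction $\pi/\mathrm e$ of the sum, and $\exp(-\hat\mu/N)\le1-\hat\mu/(2N)$. So Lemma 3.1 gives

$$\tilde\Psi-\Psi\le-\frac{\hat\mu\pi}{2\mathrm eN}+\frac{6\sqrt n\,(\sqrt{\tilde t}-\sqrt t)}N .$$

Next consider a transition as in Lemma 3.2. For $h,x\in[0,1]$ one has $h\,\mathrm e^{-hx}\le\mathrm e^{-x}$, because $h\,\mathrm e^{1-h}\le1$. Applying this with $h=H_{kk}$ and $x=Y_k/N$ yields $\Psi'-\Psi\le4cn/N$.

We add these inequalities and use Corollary 3.3 with $c\le n\Lambda$. For the regular steps this gives

$$\sum\hat\mu\pi\le2\mathrm e\,(N\Lambda+24n^2\Lambda+4n^2\Lambda).$$

The other steps contribute at most $n(n\Lambda+1)$. ■

We now choose $w$. One vector serves for the whole run, except for a final part.

**LEMMA 5.2** *Suppose that (1) is infeasible or $\eta>0$. Then there are a non-zero $w\ge0$ and a number $\omega\ge0$, depending only on $A$ and $\eta$, such that each step with $w^Td\ge\omega$ satisfies*

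$$w^TDZ\le\tfrac12\eta\,w^Td. \tag{8}$$

*The number of other steps is zero if (1) is infeasible, and $O(n^3\log(n/\eta))$ otherwise.*

*Proof* Note that $ADZ=0$. If (1) is infeasible, Stiemke's theorem provides a non-zero $w\ge0$ in the row space of $A$. Then $w^TDZ=0$, and we take $\omega=0$.

Otherwise $\sigma>0$. By linear programming duality there are vectors $u^k$ in the row space of $A$ and $g^k\ge0$ with $u^k+g^k\ge e_k$ and $\mathbf 1^Tg^k=\sigma_k$. Put

$$w=\sum_k\frac{u^k+g^k}{\sigma_k},\qquad g=\sum_k\frac{g^k}{\sigma_k},\qquad\omega=\frac{4n^{5/2}}\eta .$$

Then $w_k\ge1/\sigma_k$ and $\mathbf 1^Tg=n$. By Lemma 2.1,

$$w^TDZ=g^TDZ\le n\|Z\|\le2n^{5/2},$$

which gives (8) if $w^Td\ge\omega$. As soon as $w^Td<\omega$ we have $\sigma\le d<\omega\sigma$. At most $n\log_2\omega$ halvings can follow, and Corollary 3.3 bounds the number of remaining steps. ■

We call the steps with $w^Td\ge\omega$ *early*.

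Our first rule takes the *largest set*: sort the entries of $Z$ in increasing order, and let $K$ be the longest initial segment whose average is at most $\eta$. This set may contain entries above $\eta$, so it uses the full freedom in (2).

**THEOREM 5.3** *With the largest set and $\eta>0$, Algorithm 1 makes $O(n^{5/2}L+n^3\log(n/\eta))$ steps. If (1) is infeasible it makes $O(n^{5/2}L)$ steps, also for $\eta=0$.*

*Proof* We claim that an early step has $\pi\ge1/(|K|+1)$. This is clear if $|K|=n$. Otherwise put $G=Z-\eta\mathbf 1$, and let $h$ be the smallest entry of $G$ outside $K$. Since $K$ is maximal, $-h<\mathbf 1_K^TG\le0$. In particular $h>0$. All entries in $K$ are at most $h$, so each of them exceeds $-|K|h$. By (8),

$$0\ge\frac{w^TDG}{w^Td}\ge(1-\pi)h-\pi|K|h .$$

This proves the claim. Since $\mu\ge\frac12$, each early step satisfies

$$\frac{\mu^2|K|}n+\min(\mu,n)\pi\ge\frac{|K|}{4n}+\frac1{4|K|}\ge\frac1{2\sqrt n}.$$

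By Corollary 3.3 and Lemma 5.1, the sum of the left-hand side over the regular steps is $O(n^2\Lambda)$. Hence there are $O(n^{5/2}\Lambda)$ early steps. Lemma 5.2 accounts for the others. ■

If $\eta\ge2^{-\sqrt n}$ the first term in this bound dominates, because $L\ge n$.

Our second rule takes a *random level set*. Let $\eta>0$ and $R=1+\eta-\min(Z)$. Since $z$ is not positive, $R>1$. Draw $U$ uniformly from $[0,1]$, independently at each step, and put

$$\rho=R^U,\qquad K=\{k:Z_k\le1+\eta-\rho\}.$$

This set is non-empty and plain, and $\mu\ge\rho-\eta\ge\rho/2$. Updating also on slightly positive entries is familiar from perceptron learning with a margin [7]. The random level is the usual representation of a non-negative vector, here $(\eta\mathbf 1-Z)^+$, as a mixture of its level sets.

**THEOREM 5.4** *With the random level set and $0<\eta\le\frac12$, the expected number of steps of Algorithm 1 is $O(\eta^{-1}n^2L\log n)$.*

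*Proof* Give each step the score $\min(\mu,n)\pi$, increased by $1$ if $\mu^2\ge n/4$. By Corollary 3.3 and Lemma 5.1, the total score of every run is $O(n^2\Lambda)$.

Consider an early step and condition on the past. If $R>n$, then $\rho\ge\sqrt n$ with probability at least $\frac12$. So the expected score is at least $\frac12$.

Now let $R\le n$. Then $\min(\mu,n)\ge\rho/2$. The density of $\rho$ on $[1,R]$ is $1/(\rho\ln R)$, whence

$$\mathbf E[\rho\,\mathbf 1_K]=\frac{(\eta\mathbf 1-Z)^+}{\ln R}.$$

By (8) the expected score is at least

$$\frac{w^TD(\eta\mathbf 1-Z)}{2\,w^Td\,\ln n}\ge\frac\eta{4\ln n}.$$

So this lower bound holds in both cases. Whether a step is early is determined by the past. Hence the expected number of early steps is at most $4\eta^{-1}\ln n$ times the expected total score. The $O(n^3\log(n/\eta))$ other steps fit within the stated bound, since $L\ge n$. ■

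## 6. A lower bound for the Main Algorithm

In this section $\eta\le1/\ln n$ and all sets $K$ are plain. Otherwise $K$ and $J$ are arbitrary.

Let $s$ be even, $q=\kappa s$ and $n=s+1+2q$. The integer $\kappa$ is a large absolute constant, and $s$ is sufficiently large given $\kappa$. Until the last proof, the constants in $O$ and $\Omega$ do not depend on $\kappa$. For an integer $\ell\ge n$ put $\epsilon=4^{-\ell}$ and

$$A=\begin{bmatrix}a^T&-\epsilon&0\\0&0&b^T\end{bmatrix}. \tag{9}$$

Here $a$ has $s/2$ entries $2$ and $s/2$ entries $3$, and $b$ has $q$ entries $1$ and $q$ entries $-2$. Then (1) is feasible and $L=\Theta(\ell)$. We denote the three groups of indices by $S$, $\{0\}$ and $B$.

The first equation requires many cuts. The second is unrelated to it, but the initial weight on $B$ leaves negative entries in $v$ that delay these cuts. Weight that cannot be removed is also a classical cause of slow convergence of the Frank–Wolfe method; cf. [1]. Here we must show that its effect survives all rescalings, whatever sets are chosen.

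We use unnormalized iterates, starting from $y=\mathbf 1$. From now on $a$ denotes the current, rescaled vector. As long as

$$y_j=d_j=1\quad(j\notin S),\qquad a_{\max}\le2a_{\min},\qquad\epsilon\le2^{-n}a_{\min}, \tag{10}$$

we have

$$v=(\lambda a,\,-\lambda\epsilon,\,-b/5),\qquad\lambda=\frac{a^Ty_S-\epsilon}{\|a\|^2+\epsilon^2}.$$

Put $\xi=z_S=y_S-\lambda a$ and $\nu=\lambda a_{\max}$. Suppose also that $0<\nu\le q/2$, so that $0<\lambda\epsilon\le1$. Then $1\le z_0\le2$, the entries of $z_B$ are $\frac65$ and $\frac35$, and

$$0<a^T\xi=\epsilon z_0\le2\epsilon,\qquad\|z_B\|^2=\tfrac95q. \tag{11}$$

Moreover $\|v^-\|_1=q/5+\lambda\epsilon$ and $\|v^+\|_1\ge2q/5$, while $|v_j|\le1$ for $j\notin S$. Therefore

$$J(y)=\{k\in S:\lambda a_k\ge\tfrac25q+2\lambda\epsilon\}. \tag{12}$$

Let $\Gamma=\mathrm e^8$ and $\kappa\ge2\cdot10^4\,\Gamma$. We call an iterate *good* if (10) holds, $0<\nu\le q/2$ and $\theta\le\Gamma$. From $M=2q+1+\lambda\mathbf 1^Ta+\mathbf 1^T\xi$ and $\|z\|^2=\theta M$ we obtain for a good iterate

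$$2q\le M\le sq,\qquad\|z\|\le\sqrt{\Gamma sq}\le q/2. \tag{13}$$

Under (10) the same expression for $M$ gives $M\ge s\nu/2-\sqrt s\|z\|$ if $\nu>0$. Hence

$$\nu\ge q/4\ \text{ and }\ \|z\|\le\sqrt{\Gamma sq}\quad\Longrightarrow\quad M\ge sq/10. \tag{14}$$

**LEMMA 6.1** *A step from a good iterate has $K\subseteq S$ and $\tilde y=y+\delta\mathbf 1_K$. Put $\Delta=\delta|K|$. Then $\Delta\le M$ and $\Delta=O(s\sqrt q)$. Each $v_k$ with $k\in S$ increases by an amount between $\Delta/(8s)$ and $4\Delta/s$, and*

$$\tilde\theta/\theta\le(\tilde M/M)^{2\eta},\qquad\|\tilde z\|^2\le\|z\|^2+2\tilde\theta\Delta-\delta\Delta/50. \tag{15}$$

*Proof* Outside $S$ we have $z_j\ge\frac35>\eta\Gamma$. So $K\subseteq S$. Since $Pe_K$ vanishes on $B$ and (1) is feasible, line 3 does not stop.

Split $S$ into pairs $\{k,l\}$ whose initial entries in $a$ are $2$ and $3$. By (10), the larger current entry of a pair is $\frac32$ or $\frac43$ times the smaller. The squared distance to the line through $(a_k,a_l)$ is therefore at least $\frac4{13}$ for $(1,0)$ and $(0,1)$, and at least $\frac1{25}$ for $(1,1)$. On $S$ the vector $P\mathbf 1_K$ equals $\mathbf 1_K$ minus a multiple of $a$. Hence

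$$\|P\mathbf 1_K\|^2\ge|K|/50 .$$

If $\gamma=0$ in Lemma 3.1, then $\tilde t=1/\|Pe_K\|^2\le50s<2q/\Gamma\le t$, which is impossible. So (5) applies. It gives $\tilde\theta\le\theta(1+\eta\Delta/M)$ and

$$\Delta/50\le\delta\|P\mathbf 1_K\|^2=|K|\tilde\theta-\mathbf 1_K^Tz\le s\Gamma(1+\Delta/M)+\sqrt{s\Gamma M}.$$

As $M\ge4\cdot10^4\,s\Gamma$, it follows that $\Delta\le200\sqrt{s\Gamma M}\le M$. With (13) we get $\Delta=O(s\sqrt q)$.

The first inequality in (15) now follows from $x\le2\ln(1+x)$ on $[0,1]$. The second follows from (5) and

$$\|\tilde z\|^2-\|z\|^2=2\delta\mathbf 1_K^T\tilde z-\delta^2\|P\mathbf 1_K\|^2.$$

Finally, $v_k$ increases by $\delta a_k\mathbf 1_K^Ta/(\|a\|^2+\epsilon^2)$, which by (10) lies in the stated range. ■

A *phase* is a maximal part of the run in which $a_{\max}$ is constant. Its *window* consists of the regular steps before its first cut. Let $\Theta_i$ be the value of $\theta$ at the start of phase $i$.

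**LEMMA 6.2** *Let $i\le2\ell$, and suppose that phase $i$ is reached with $\Theta_j\le\mathrm e^5$ for $2\le j\le i$. Then phase $i$ is completed, and up to and including the start of phase $i+1$ the following hold.*

(a) *All iterates are good. Each window starts with $\nu\le q/3$ and ends with $\nu=\frac25q+O(\sqrt q)$.*

(b) *In the first window $\theta\le\mathrm e^2$.*

(c) *From the end of the first window on, $M\ge sq/10$. Also, from then on $\theta$ grows by at most a factor $\mathrm e^3$ between any two moments of one phase, the start of the next phase included.*

*Proof* The initial iterate has $1<\nu<2$ and $\theta\le1$. So it is good and non-cutting. We use induction over the iterates, assuming that all earlier ones are good.

*The cuts.* By Lemma 6.1 a step increases $\nu$, by at most $O(\sqrt q)$. So if a step from $y$ yields a cutting $\tilde y$, then by (12) both vectors have $\nu=\frac25q+O(\sqrt q)$. The non-maximal entries of $a$ are at most $\frac34a_{\max}$. Hence (12) allows only maximal entries to be cut.

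Suppose that $H$ halves some of these maximal entries. By (4), $\|z\|$ does not increase. On $S\cup\{0\}$ we have $Hy=\lambda(Ha,-\epsilon)+Hz$. So the new multiplier $\lambda'$ satisfies

$$|\lambda'-\lambda|\,a_{\max}\le\frac{\|z\|\,a_{\max}}{\|Ha\|}\le\frac{2\|z\|}{\sqrt s}=O(\sqrt q).$$

We apply this to the product $H$ of all rescalings since the last non-cutting iterate, so that the errors do not accumulate. As long as the phase lasts, we still have $\nu=\frac25q+O(\sqrt q)$, and again only maximal entries can be cut.

The phase ends when all $s/2$ maximal entries have been halved. Then $a_{\max}$ drops by a factor $\frac23$ or $\frac34$. So the next phase starts with a non-cutting iterate with $q/4\le\nu\le q/3$. The successive values of $a_{\max}$ are $3,2,\frac32,1,\dots$, and (10) is preserved during $2\ell$ phases. From the end of the first window on we have $\nu\ge q/4$. Then $M\ge sq/10$, by (14) and because steps increase $M$.

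*The growth of $\theta$.* A step from a good iterate gives $\tilde M\le2sq\le n^2$. Initially $M=n$. So in the first window (15) gives $\theta\le n^{2\eta}\le\mathrm e^2$.

A halving reduces $M$ by $y_k/2\le(\nu+\|z\|)/2\le q/2$. Hence the cuts of one phase reduce $M$ by at most $sq/4$ in total, and $\ln M$ by at most $\frac52$. By (4) they increase $\ln\theta$ by at most $\frac52$. Outside the first window, the steps of one phase increase $\ln M$ by at most $\ln20+\frac52<6$ in total. By (15) they increase $\ln\theta$ by at most $12\eta\le\frac12$. This gives the factor $\mathrm e^3$. In particular $\theta\le\Gamma$, so the new iterate is good.

*No stop.* Since (1) is feasible, line 5 does not stop. It remains to exclude $z>0$. Consider the spread, that is, the maximum minus the minimum, of the numbers

$$y_k/a_k=\lambda+\xi_k/a_k,\qquad k\in S .$$

If $\xi>0$, then by (10) and (11) the spread is at most $2^{1-n}/a_{\min}$. Initially it is $\frac16$. After a regular step, (5), (11) and (13) show that some $\xi_k\ge\theta\ge1/s$. By (11) another entry of $\xi$ is then negative, so the spread is at least $1/(sa_{\max})$.

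Cuts do not change the spread, and every phase begins with a regular step. So each iterate after the initial one has the spread produced by a regular step in the same or the previous phase. This is at least $1/(3sa_{\min})$, which excludes $\xi>0$. As the run is finite, the phase is completed. ■

The next lemma shows that a window is expensive if $\theta$ is small, and that each window drives $\theta$ towards the order $1/s$.

**LEMMA 6.3** *Under the assumptions of Lemma 6.2, with $i\ge2$, the window of phase $i$ has $\sum|K|=\Omega(sq/\Theta_i)$. Moreover*

$$\Theta_{i+1}=O\big(1/s+\Theta_i^2/\kappa\big).$$

*Proof* Write $\Theta=\Theta_i$. All sums are over the steps of the window. During the window $\nu$ grows by at least $q/16$. So Lemma 6.1 and (13) give

$$sq/64\le\sum\Delta\le sq. \tag{16}$$

At the start $\|z\|^2\le\Theta sq$, and throughout $\theta\le\mathrm e^3\Theta$. Summing the second inequality in (15) yields

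$$\sum\delta^2|K|=\sum\delta\Delta=O(\Theta sq). \tag{17}$$

By the Cauchy–Schwarz inequality, $(\sum\Delta)^2\le(\sum|K|)(\sum\delta^2|K|)$. This proves the first claim.

For the second claim we follow $\|\xi^+\|^2$. If $k\in K$, then $\xi_k\le\theta/2$ because $K$ is plain, and $\tilde\xi_k\le\xi_k+\delta$. Hence

$$\tilde\xi_k^+\le\theta+\delta,\qquad(\tilde\xi_k^+)^2-(\xi_k^+)^2\le\delta(\theta+\delta).$$

If $k\in S\setminus K$, then $\tilde\xi_k\le\xi_k-\Delta/(8s)$. Hence

$$(\tilde\xi_k^+)^2-(\xi_k^+)^2\le-\frac\Delta{4s}\,\tilde\xi_k^+ .$$

Together these inequalities give

$$\frac\Delta{4s}\|\tilde\xi^+\|_1\le\|\xi^+\|^2-\|\tilde\xi^+\|^2+2\Delta(\theta+\delta).$$

By (16) and (17) the right-hand sides add up to $O(\Theta sq)$. Using (16) again, some step of the window ends with $\|\xi^+\|_1=O(s\Theta)$. By (10) and (11), $\|\xi^-\|_1\le2\|\xi^+\|_1$. At that moment we thus have $\|z\|^2=O(q+s^2\Theta^2)$. Since $M\ge sq/10$, this means $\theta=O(1/s+\Theta^2/\kappa)$. Lemma 6.2(c) completes the proof. ■

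**THEOREM 6.4** *Let $0\le\eta\le1/\ln n$. For the feasible systems (9), every run of Algorithm 1 with plain sets has $\sum|K|=\Omega(n^3L)$. Hence it makes $\Omega(n^2L)$ steps, and $\Omega(n^3L)$ steps if $|K|=O(1)$.*

*Proof* Lemma 6.2 gives $\Theta_2\le\mathrm e^5$. Let $c_0$ be the constant in the second claim of Lemma 6.3, and take $\kappa\ge2c_0\mathrm e^5$. By induction,

$$\Theta_{i+1}\le c_0/s+\Theta_i/2\le\mathrm e^5,\qquad2\le i\le2\ell .$$

Since $\ell\ge n$, it follows that $\Theta_i=O(1/s)$ for $\ell<i\le2\ell$. By Lemma 6.3 each of these $\ell$ phases contributes $\Omega(s^2q)$ to $\sum|K|$. As $\kappa$ is now a fixed constant, $s^2q=\Omega(n^3)$. Finally $\ell=\Omega(L)$. ■

## 7. Conclusion

With singletons, the method of [11] needs $\Theta(n^3L)$ iterations in the worst case. For $\eta=1/\ln n$, the best rule with plain sets needs between $\Omega(n^2L)$ and $O(n^2L\log^2n)$ iterations in expectation. For every such rule the worst-case value of $\sum|K|$, which is the number of columns of $P$ used, is $\Theta(n^3L)$. So a good choice collects these columns into far fewer matrix–vector products, but it does not reduce their number.

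Three questions remain open. First, for feasible systems our upper bounds need $\eta>0$, although Theorem 5.3 allows a very small value. We do not know whether the largest set gives a better order than $n^3L$ for feasible systems when $\eta=0$. Second, Theorem 6.4 covers only plain sets and $\eta\le1/\ln n$. In particular it does not apply to the largest set, and we do not know whether the exponent $\frac52$ is sharp. Third, we have not tested the two rules numerically.
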